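# A cube-root limit on homeostatic criticality in neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive firing thresholds can cancel the external input of a neuronal network. Mean-field theory then predicts a mean avalanche size proportional to the ratio $a$ of threshold to synaptic recovery times. We prove that the best possible growth is $a^{1/3}$, up to logarithms. We treat causal avalanches of stochastic neurons with memoryless membranes, on a random graph of fixed in-degree $K\ge8$, with couplings that do not exceed their critical value. In the thermodynamic limit, for small target rates and threshold increments, the mean size is $O((a\ln a)^{1/3})$. With depressing synapses, fixed gains and a start from rest, a suitable increment attains the exponent $1/3$. The same exponent limits other rules. If inputs drift independently at speed at most $v$, no local mechanism driven by spikes can guarantee a mean size above $O((v^{-1}\ln v^{-1})^{1/3})$. An explicit mechanism attains this bound up to logarithms.

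## Highlights

In the setting of the abstract:

- At a fixed threshold increment, slower adaptation does not bring the network to its critical point.
- A mean avalanche size of order $\sqrt N$, with at most one new avalanche per time step on average, requires $a\gtrsim N^{3/2}$.
- Under drifting input, the exponent $1/3$ is optimal among all local spike-driven mechanisms.

## I. Introduction

Self-organized criticality [1] is a leading explanation for neuronal avalanches [2]. Neuronal networks pose two difficulties for it. They are dissipative, so depressing synapses [3] generically give only quasi-criticality [4]. They also receive input, which acts as an external field and removes the phase transition.

Menesse, Marin, Girardi-Schappo and Kinouchi [5] addressed the second difficulty with the adaptive thresholds of Ref. [6]. A threshold recovers $a$ times more slowly than a synapse, and its relative increment per spike is $b$ times the synaptic depression factor. Their mean-field fixed point lies at a distance of order $1/(ab)$ from criticality, and their simulated avalanches scale better as $a$ grows. The fixed point does not explain this trend, because the three simulated cases have $ab=800$, $1000$ and $1000$. They left the effect of time-varying inputs open.

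The closest earlier limit is due to Zierenberg, Wilting and Priesemann [7]. For synaptic scaling, they found by a stability estimate and simulations that the correlation time saturates at a value linear in the homeostatic time scale. The threshold rule has since been used to study coding near criticality [8]. Limits on the accuracy of feedback are known for biochemical circuits [9,10]. We know of no rigorous bound on how closely threshold adaptation can approach a critical point.

Here we determine this distance up to logarithms, first for the rule of Ref. [5] and then for arbitrary local spike-driven rules under drifting input.

The intuition is that a threshold counts the spikes of its own neuron, and random transmission makes this count diffuse. Confining the count to a window of width $m$ takes about $1/m$ corrections per spike. If $\kappa$ is the increment, such a window leaves a residual field of order $\kappa m$. The distance to criticality is therefore at least of order $\sqrt\kappa$. Reducing $\kappa$ raises the firing rate $\rho\sim1/(a\kappa)$, and refractoriness then destroys a fraction $\rho$ of the spikes. The best compromise is $a^{-1/3}$.

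The proofs use two classical methods: rate conservation from queueing theory [11], and the two-point argument of Le Cam and Assouad [12].

## II. The model and its balance relations

### A. Network and distance to criticality

We use the network of Ref. [5] with $\mu=0$, the case analyzed there. Each of $N$ neurons independently chooses $K$ distinct presynaptic neurons $j\to i$, uniformly at random. The network is silent for $t\le0$. Afterwards $X_i(t)=\mathbf 1\{\omega_i(t)<p_i(t)\}$, where the $\omega_i(t)$ are independent and uniform on $[0,1]$, and

$$p_i(t)=\big(1-X_i(t-1)\big)\,[S_i(t)+H_i(t)]_0^1. \tag{1}$$

Here $[y]_0^1=\min(1,\max(0,y))$. The field is $H_i=\Gamma_i(I_i-\theta_i)$, with gain $\Gamma_i$, input $I_i$ and threshold $\theta_i$. With effective couplings $w_{ij}(t)=\Gamma_i(t)W_{ij}(t-1)$, put

$$S_i(t)=\frac1K\sum_{j\to i}w_{ij}(t)X_j(t-1),\qquad Y_i(t)=\frac1K\sum_{j\to i}X_j(t-1).$$

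Weights are nonnegative and bounded, and gains lie in a compact subinterval of $(0,\infty)$. Both may depend on the past in any way. At the critical point $w=1$ and $H=0$, so a non-refractory neuron has $p=Y$.

Dropping indices and writing $X^-=X(t-1)$, define

$$q=(1-X^-)[H]_0^1,\qquad e=(S-Y)_+,\qquad \ell=Y+q+e-p,\qquad \gamma=q+e+\ell .$$

These are the spontaneous firing probability, the excess coupling, the loss, and their sum. Equation (1) gives

$$\ell\ge X^-Y\ge 0,\qquad |p-Y|\le\gamma,\qquad \ell\ge-H\ \text{ whenever } p>0. \tag{2}$$

If all $w\le1$, then $e=0$. Since $Y>0$ implies $KY\ge1$, we then also have

$$\ell\le X^-Y+(Y-S)+K|H|Y. \tag{3}$$

A spike with $\omega<q$ is a *seed*: it would have occurred without synaptic input. Every other spike can be assigned a presynaptic parent. The spikes thus form causal avalanches, one per seed, as in Ref. [13]. These are the avalanches of Ref. [5] whenever they are separated by silence.

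Let $\langle\cdot\rangle$ be the long-time average of the expectation, also averaged over neurons. All statements hold along any sequence of time horizons on which the averages converge. The mean avalanche size and the distance to criticality are

$$\chi=\frac{\langle X\rangle}{\langle q\rangle},\qquad \varepsilon=\frac{\langle q+e\rangle}{\langle X\rangle}.$$

If the couplings never exceed their critical value, then $\varepsilon=1/\chi$.

A mechanism is *local and spike-driven* if every neuron computes its threshold, gain and incoming weights by the same rule. The rule may use the time, the neuron's own past spikes, those of its presynaptic neurons, and private randomness. The three rules of Ref. [5] are of this kind.

The *thermodynamic limit* means $N\to\infty$ before $t\to\infty$, for such a mechanism, with inputs and initial states i.i.d. across neurons. Up to any fixed depth, the ancestors of a neuron form a tree with probability tending to one. The limit is therefore the same dynamics on the infinite $K$-ary tree directed toward its root, and disjoint subtrees are i.i.d.

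On the tree, variables without an index refer to the root, a bar denotes expectation, and $\mathcal A_d$ is the average over the $K^d$ neurons at depth $d$. The rate $r(t)=\bar X(t)$ satisfies

$$r(t)-r(t-1)=\bar q(t)+\bar e(t)-\bar\ell(t). \tag{4}$$

Hence $\langle\ell\rangle=\varepsilon\langle X\rangle$ and $\langle\gamma\rangle=2\varepsilon\langle X\rangle$. Below, $c$ and $C$ are positive constants that may change from line to line.

### B. Threshold adaptation

For constant inputs, the rule of Refs. [5,6] is

$$\theta_i(t+1)=\theta_i(t)\big(1-1/\tau_\theta+bU_WX_i(t)\big),\qquad \tau_\theta=a\tau_W. \tag{5}$$

Initial thresholds are bounded away from $0$ and $\infty$. Put

$$\kappa=\ln\Big(1+\frac{bU_W}{1-1/\tau_\theta}\Big)\approx bU_W,\qquad \rho=-\frac{\ln(1-1/\tau_\theta)}{\kappa},\qquad x_i=\frac1\kappa\ln\frac{\theta_i}{I_i}.$$

Then, exactly,

$$x(t+1)=x(t)+X(t)-\rho,\qquad H=\Gamma I(1-e^{\kappa x}),\qquad \kappa\rho\ge1/\tau_\theta. \tag{6}$$

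The variable $z_i(t)=x_i(t)-K^{-1}\sum_{j\to i}x_j(t-1)$ obeys $z(t+1)=z(t)+X(t)-Y(t)$.

Fix $g\in(0,1]$. We work in the range

$$\Gamma_iI_i\ge g,\qquad \kappa\le1,\qquad \rho\le g/20. \tag{7}$$

The last condition corresponds to the requirement $ab\gg1$ of Ref. [5].

**Lemma 1.** *Under (5) and (7), $x$ is bounded above, and for all $t\ge0$*

$$\mathbb Ee^{-x(t)}\le2\,\mathbb Ee^{-x(0)}+C\rho^{-1}e^{x_0},\qquad x_0=\frac{20\rho}{g\kappa}.$$

*Proof.* A neuron cannot fire when $\theta\ge I+\sup W$, so $x$ is bounded above. If $x(t)\le-x_0$, then $H\ge10\rho$ until the next spike. A spike then occurs at $t$ or $t+1$ with probability at least $10\rho$. Over these two steps, $e^{-x}$ is multiplied in mean by at most $e^{2\rho}(1-6\rho)\le e^{-4\rho}$. If $x(t)>-x_0$, then $e^{-x(t+2)}\le e^{x_0+1}$. Summing the geometric series gives the bound. ∎

Consequently, the increments of any function of the $x_i$ with at most linear growth have zero time average. Every neuron fires at rate $\rho$, so $\langle\ell\rangle=\varepsilon\rho$ and $\langle\gamma\rangle=2\varepsilon\rho$ hold in finite networks too.

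### C. Coincident spikes in the thermodynamic limit

The next lemma shows that high activity is costly for every mechanism.

**Lemma 2.** *For every $t$ and every integer $s\ge1$,*

$$r(t)^2\le K^{-s}r(t)+2\sum_{u=1}^{s+1}\bar\gamma(t+u).$$

*Proof.* Start a comparison process at $\hat X(t)=X(t)$ and continue it by $\hat X=\mathbf 1\{\omega<\hat Y\}$, where $\hat Y$ is its presynaptic average. By (2) and induction,

$$\mathbb E|X(t+s)-\hat X(t+s)|\le\sum_{u=1}^s\bar\gamma(t+u).$$

At time $t+s$, the values of $\hat X$ at the root and at one of its inputs use disjoint sets of new variables $\omega$. Given the history up to $t$, they are independent. Each conditional mean is an average of $K^s$ independent Bernoulli$(r(t))$ variables, so its variance is at most $K^{-s}r(t)$. The expected product is therefore at least $r(t)^2-K^{-s}r(t)$. Now apply $\ell\ge X^-Y$ at time $t+s+1$. ∎

We also need an upper bound on coincidences. For large $s$, call an event *rare* if its probability is at most $e^{-cs^2}$. A union of $K^{O(s)}$ rare events is rare. We use Hoeffding's inequality [14]: an average of $n$ independent variables in an interval of length $L$ deviates from its mean by more than $y$ with probability at most $2e^{-2ny^2/L^2}$.

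For a given $t$, let $\mathbb E'$ denote expectation conditional on the history up to $t-4s$.

**Lemma 3.** *Let $w\le1$ and $h\ge K^{-s/4}$, and put $r^+=r(t-4s)+5sh$. Let $\mathcal G$ be the event that $H\le h$ at all depths up to $5s$ during $(t-4s,t]$. Outside a rare set of histories,*

$$\mathbb E'[X_k(u)\mathbf 1_{\mathcal G}]\le r^+,\qquad \mathbb E'[X_k(u)X_{k'}(u')\mathbf 1_{\mathcal G}]\le(r^+)^2$$

*for all neurons $k,k'$ of depths $d,d'\le s$ and all $u,u'\in[t-3s,t]$ with $u+d\ne u'+d'$.*

*Proof.* On $\mathcal G$, these spikes are dominated by the process $\tilde X=\mathbf 1\{\omega<\tilde Y+h\}$ started from $X(t-4s)$. The conditional mean of $\tilde X_k(u)$ is at most $4sh$ plus an average of $X(t-4s)$ over at least $K^s$ independent neurons. Outside a rare event, all these averages are at most $r(t-4s)+h$.

The variable $\tilde X_k(u)$ uses only those $\omega$ whose time and depth sum to $u+d$. This gives conditional independence. ∎

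## III. Analytical results

### A. Threshold fluctuations keep the network away from criticality

**Theorem 1.** *Assume $K\ge8$, constant inputs, (5) and (7). There is $c>0$, depending only on $K$ and $g$, with the following properties.*

*(a) On a set of graphs whose probability tends to one as $N\to\infty$, for any dynamics of weights and gains,*

$$\varepsilon\ge c\sqrt\kappa,\qquad \rho\,\varepsilon^2\ge c/\tau_\theta. \tag{8}$$

*(b) In the thermodynamic limit, (8) holds and $\varepsilon\ge c(\tau_\theta\ln\tau_\theta)^{-1/3}$.*

*Proof.* **Step 1: the graph.** We need two properties. The first is that the mean squared out-degree is at most $2K^2$. This holds with probability tending to one, since that mean converges to $K^2+K$.

The second is that, for every set $A$ of neurons, at most $3|A|/4$ neurons outside $A$ have all their inputs in $A$. A violation gives disjoint sets of sizes $k<4N/7$ and $\lfloor3k/4\rfloor+1\le k$. Its probability is at most

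$$\sum_{1\le k<4N/7}\Big(\frac{eN}k\Big)^{2k}\Big(\frac k{N-1}\Big)^{6k}\le e^6\sum_{1\le k<4N/7}\big[e^2(k/N)^4\big]^k.$$

This tends to zero by dominated convergence, because $e^2(4/7)^4<0.8$. Taking $A$ to be the set of neurons active at the previous step, we get

$$\langle X\mathbf 1\{Y=1\}\rangle\le3\rho/4. \tag{9}$$

On the tree, (9) follows from $\mathbb P(X(t)=Y(t)=1)\le\min(r^K,1-r)\le3r/4$, where $r=r(t-1)$.

**Step 2: small $\varepsilon$ confines the thresholds.** Let $m=\kappa^{-1/2}$, $n=m+2$ and $h=g\sqrt\kappa/2$. If $|x|>m$, then $|H|\ge h$. The increment of $(x-m-1)_+$ is at most $X\mathbf 1\{x>m\}-\rho\mathbf 1\{x>n\}$. By (2),

$$\rho\langle\mathbf 1\{x>n\}\rangle\le\langle p\mathbf 1\{x>m\}\rangle\le\langle\ell\rangle/h=\varepsilon\rho/h.$$

Every refractory step with $x<-m$ follows a non-refractory step with $x<-m$, at which $q\ge h$. Thus $\langle\mathbf 1\{x<-m\}\rangle\le2\langle q\rangle/h\le\varepsilon/h$.

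If $\varepsilon\ge c_1h$ for a small constant $c_1(K)$, then (8) holds. Otherwise $\langle\mathbf 1\{|x|>n\}\rangle\le2c_1$. By Cauchy–Schwarz and the out-degree bound, some input of a neuron has $|x|>n$ with frequency at most $2K\sqrt{c_1}$. On the tree a union bound gives the same conclusion. For small $c_1$,

$$\langle\mathbf 1\{|x|\le n,\ |z|\le2n\}\rangle\ge15/16. \tag{10}$$

**Step 3: confinement also holds at most spike times.** Put $R=34(n+1)$. Let $f(x)$ be $x$ clipped to $[-n-1,n+1]$. Let $\psi$ equal $1$ on $[-2n,2n]$, vanish outside $[-R,R]$, and be linear in between. The increment of $f(x)\psi(z)$ is at most

$$\big(X-\rho\mathbf 1\{|x|\le n\}\big)\psi(z)+(X+Y)/32.$$

Averaging and using (10) gives $\langle X\mathbf 1\{|z|\le R\}\rangle\ge7\rho/8$. A spike with $Y<1$ has $X-Y\ge1/K$. By (9),

$$\langle(X-Y)^2\mathbf 1\{|z|\le R\}\rangle\ge\rho/(8K^2).$$

**Step 4: confinement has a cost.** Let $F$ be the even convex $C^1$ function with $F''=1$ on $[-R-1,R+1]$ and $F''=0$ elsewhere. The increment of $F(z)$ is at least

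$$F'(z)(X-Y)+\tfrac12(X-Y)^2\mathbf 1\{|z|\le R\}.$$

Since $z(t)$ is determined before $\omega(t)$ is drawn, averaging gives

$$\frac{\rho}{16K^2}\le(R+1)\langle|p-Y|\rangle\le2(R+1)\varepsilon\rho.$$

As $R+1\le137m$, we obtain $\varepsilon\ge c\sqrt\kappa$. The second inequality in (8) follows from (6).

**Step 5: eliminating $\rho$.** On the tree, average Lemma 2 with $s=\lceil\log_K(2/\rho)\rceil$. Since $\langle r^2\rangle\ge\rho^2$ and $\rho\ge1/\tau_\theta$,

$$\rho\le8(s+1)\varepsilon\le C\varepsilon\ln\tau_\theta.$$

Together with (8), this proves (b). ∎

There is a direct consequence for finite-size scaling. Let $w\le1$, and let $\nu=N\rho/\chi$ be the mean number of avalanches started per step. Equation (8) becomes

$$\chi\le C\,\nu\,\tau_\theta/N. \tag{11}$$

A size distribution with exponent $3/2$ and cutoff $N$ has mean of order $\sqrt N$. Reaching this mean with $\nu\le1$ requires $\tau_\theta\ge cN^{3/2}$.

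### B. The original threshold rule attains the exponent

Keep the gain constant, and let the synapses follow the depressing rule of Ref. [5] with its tuned baseline $A=1$:

$$W_{ij}(t+1)=W_{ij}(t)+\frac{1/\Gamma-W_{ij}(t)}{\tau_W}-U_WW_{ij}(t)X_j(t).$$

Here $\tau_W\ge1$ and $0<U_W\le1$. Start from rest, meaning $W_{ij}(0)=1/\Gamma$ and $\theta_i(0)=I$. Then $0\le w\le1$ and

$$1-\Gamma W_{ij}(t)\le\sum_{u\ge1}(1-1/\tau_W)^{u-1}X_j(t-u). \tag{12}$$

**Theorem 2.** *Fix $K\ge2$, $\Gamma$, $I>0$, $\tau_W$ and $U_W$. For large $a$, choose $b\asymp a^{-2/3}$ so that $\kappa=\rho^2$. In the thermodynamic limit, the model just described has*

$$\chi\ge c\,a^{1/3}(\ln a)^{-30}.$$

*Proof.* Put $g=\min(1,\Gamma I)$ and $s=\lceil\ln^2\rho\rceil$. Since $\rho\asymp a^{-1/3}$, it suffices to show that $\bar q(t)\le Cs^{15}\rho^2$ for all $t$.

When looking back before time zero, set $x(t)=-\rho t$, which is consistent with silence. Lemma 1 gives $\mathbb Ee^{-2\rho x}\le C$. Also $x\le C/\rho^2$, because no spike occurs when $H\le-1$. By Cauchy–Schwarz, rare events contribute at most $e^{-cs^2}$ to the expectations below.

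**Step 1: the thresholds stay close together.** We claim that, outside a rare event,

$$-C/\rho\le x(t)\le\bar x(t)+2s^3/\rho,\qquad\text{and consequently}\qquad\mathbb E|x-\bar x|\le5s^3/\rho. \tag{13}$$

The lower bound follows from Lemma 1. For the upper bound, note that $x\ge1/(g\rho)$ implies $H\le-\rho$, hence $p\le(1-\rho)Y$. At such a step, for small $\rho$,

$$\mathbb E\big[e^{\rho(X-Y)+\rho^2X/4}\mid\text{past}\big]\le\exp\big(p(e^{\rho+\rho^2/4}-1)-\rho Y\big)\le1.$$

Decompose according to the last time $t'\le t$ at which $x<1/(g\rho)$. For fixed $t'$, on the event $x(t')<1/(g\rho)$, both $e^{\rho z(t')}$ and $e^{\rho z(t'+1)}$ have expectation at most $C$, by Jensen's inequality. If $t'$ is the last such time, the neuron fires at least $\rho(t-t'-1)-1$ times strictly between $t'$ and $t$. Therefore

$$\mathbb Ee^{\rho z(t)}\le C\sum_{t'\le t}e^{-\rho^3(t-t')/4}\le C\rho^{-3},$$

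so $z>s^2/\rho$ is rare. Now use the identity

$$x(t)=\sum_{d<s}\mathcal A_dz(t-d)+\mathcal A_sx(t-s).$$

By Hoeffding's inequality, after truncation at $-C/\rho$, the last term is within $1$ of $\bar x(t-s)$ outside a rare event. Since $|\bar x(t)-\bar x(t-s)|\le s$, this proves (13).

**Step 2: estimates up to a first exit.** Define

$$F(x)=s\ln(1+e^{-x/s}),\qquad \varphi(t)=\mathbb EF(x(t)),\qquad M=s^{13}/\rho,\qquad D=s^{22}\rho^2.$$

With $x_-=\max(0,-x)$, we have $x_-\le F\le x_-+s$ and $\bar q\le C\rho^2\varphi$. In one step, $\varphi$ grows by at most $\rho$ and $\bar x$ by at most $1$.

Let $t_*$ be the first positive time at which $\varphi>s^{15}$ or $\bar x>M$. We must show that $t_*=\infty$.

For $t\le t_*$ we have $\bar q\le Cs^{15}\rho^2$. We claim also that

$$r(t)\le Cs^8\rho,\qquad\bar\ell(t)\le Cs^{13}\rho\,[r(t-4s)+s\rho], \tag{14}$$

and that, outside a rare set of histories,

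$$\mathbb E'X(t)\ge r(t)+\mathbb E'q(t)-CD. \tag{15}$$

Lemma 2 and (4) give $r(t+s+1)\le r(t)-r(t)^2/2+Cs^{16}\rho^2$ when $t+s+1\le t_*$. The map $r\mapsto r-r^2/2$ is increasing on $[0,1]$, so the first bound in (14) follows by induction.

Apply (13) at time $t-4s$ to all neurons of depth at most $5s$. Outside a rare set of histories, they have $H\le C\rho$ and $|H|\le Cs^{13}\rho$ for the next $4s$ steps. Use Lemma 3 with $h=C\rho$ in (3) and (12). The terms $u>s$ of (12) sum to less than $\rho^2$. For a neuron $k$ of depth $d<s$, we obtain

$$\mathbb E'\ell_k(t-d)\le Cr^+(r^++s^{13}\rho)\le Cs^{13}\rho\,[r(t-4s)+s\rho]\le CD/s.$$

This proves the second bound in (14). Iterating $p=Y+q-\ell$ gives

$$\mathbb E'X(t)=\mathcal A_s\mathbb E'X(t-s)+\sum_{d<s}\mathcal A_d\mathbb E'(q-\ell)(t-d).$$

By Hoeffding's inequality, the first term is at least $r(t-s)-\rho^2$ outside a rare event. By (4), $r(t-s)\ge r(t)-Cs^{16}\rho^2$. This proves (15).

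**Step 3: $\varphi$ cannot exit.** Suppose $\varphi(t_*)>s^{15}$. Then $\varphi\ge s^{15}-1$ during the preceding $\lfloor1/\rho\rfloor$ steps. On this interval, (13) and (14) give

$$\bar q(t)\ge c\rho^2(\varphi-s-1)-C\rho\,r(t-1)\ge cs^{15}\rho^2,$$

where the subtracted term accounts for refractoriness.

By (14), $r$ falls by less than $\rho$ in any $4s$ steps. Whenever $r(t-1)\le s\rho$, we therefore have $\bar\ell(t)\le Cs^{14}\rho^2$, and $r$ rises by at least $cs^{15}\rho^2$. It reaches $s\rho$ within $Cs^{-14}/\rho$ steps and then stays above $(s-1)\rho$.

Take $t=t_*-1$ and $f_0=|F'(x(t-4s))|$. Since $\ln|F'|$ is $(1/s)$-Lipschitz, the increment of $F(x)$ at time $t$ is at most $f_0(C\rho-cX(t))$. By (15),

$$\varphi(t_*)-\varphi(t_*-1)\le-\rho\,\mathbb Ef_0+e^{-cs^2}.$$

At time $t-4s$ we have $\mathbb Ex_-\ge1$, so (13) gives $\mathbb P(x<0)\ge c\rho$ and $\mathbb Ef_0\ge c\rho$. The increment is negative, a contradiction.

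**Step 4: $\bar x$ cannot exit.** Suppose $\bar x(t_*)>M$. Let $t_1$ be the last earlier time with $\bar x\le M/2$. By (13), $\mathbb P(x<M/3)\le Cs^{-10}$ throughout $[t_1-4s,t_*]$.

Equation (2) gives $\ell\ge g\kappa xp$ for $x>0$. Applying (15) on the event $x(t-4s)\ge M/3$ yields $\bar\ell(t)\ge c\kappa M(r(t)-CD)$ on $[t_1,t_*]$. By (4) and (6), for $t_1\le t'<t\le t_*$,

$$\sum_{u=t'}^{t-1}\bar q(u)\ge cs^{13}\rho\Big[\bar x(t)-\bar x(t')+\frac\rho2(t-t')\Big]-1. \tag{16}$$

We show that the network cannot supply this many seeds.

Put $\alpha=s/M$ and $\Psi=\mathbb Ee^{-\alpha x}$. On $[t_1,t_*]$, Jensen's inequality and (13) give $e^{-2s}\le\Psi\le Cs^{-10}$. The ratio of $e^{-\alpha x(t)}$ to $e^{-\alpha x(t-4s)}$ lies between $e^{-4\alpha s}$ and $e^{4\alpha s}$. Also $\alpha sr\le D$, and $q>0$ only when $x<0$. Hence (15) implies

$$\mathbb E[e^{-\alpha x}X]\ge(r-CD)\Psi+\bar q/2.$$

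Insert this in the identity $\Psi(t+1)=e^{\alpha\rho}\big(\Psi(t)-(1-e^{-\alpha})\mathbb E[e^{-\alpha x}X]\big)$. The quantity $G=\alpha\bar x+\ln\Psi$ then satisfies

$$G(t+1)-G(t)\le\alpha\big(CD-cs^{10}\bar q(t)\big).$$

Sum from $t_1$ and use (16). The negative contribution per step, of order $s^{23}\rho^2$, dominates $CD$. Thus $G\le G(t_1)+1\le s/2+1$ on $[t_1,t_*]$.

Let $t_2$ be the last time before $t_*$ with $\bar x\le3M/4$. On $[t_2,t_*]$,

$$\bar q\le\mathbb P(x<0)\le e^{G-\alpha\bar x}\le e^{2-s/4}\le\rho^3.$$

But (16) requires a total of at least $cs^{26}+cs^{13}\rho^2(t_*-t_2)-1$ on this interval. This is a contradiction, so $t_*=\infty$. ∎

### C. Drifting inputs limit every local spike-driven mechanism

We now drop rule (5). Inputs *drift at speed $v$* if $|I_i(t+1)-I_i(t)|\le v$ for all $i$ and $t$.

**Theorem 3.** *Let $K\ge2$, and let all gains be at least $\Gamma_0>0$. For small $v$, there are inputs drifting at speed $v$, i.i.d. across neurons, for which every local spike-driven mechanism with $\langle X\rangle>0$ has*

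$$\varepsilon\ge c\,\big(v/\ln v^{-1}\big)^{1/3}$$

*in the thermodynamic limit. Here $c$ depends only on $K$ and $\Gamma_0$. The mechanism may know the law of the inputs and have unlimited memory.*

*Proof.* Put $T=\lceil v^{-2/3}(\ln v^{-1})^{-1/3}\rceil$, $\delta=\Gamma_0vT$ and $s=\lceil\log_K2T\rceil$. Give each neuron an independent copy of

$$I(t)=I_0+\frac v2\sum_{k\ge1}\sigma_k\,\big(2T-|t-2kT|\big)_+,$$

with independent fair signs $\sigma_k$. At most two terms overlap, so the speed is at most $v$.

Fix $k$. Let $B=(2kT-2T,2kT+2T]$, with central half $J=(2kT-T,2kT+T]$. Let $n$ be the number of spikes of the root in $J$, and put $L=\sum_B\bar\gamma$ and $n^*=\sum_Br$.

**Step 1: the first $1/\delta$ spikes are costly.** Run two copies of the root, with $\sigma_k=\pm1$ and all other randomness shared. They receive the same presynaptic spikes, and $\mathbb E\sum_B(\gamma^++\gamma^-)=2L$.

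Let $\zeta$ be the first time their spikes differ. Up to and including $\zeta$, their thresholds, gains, weights and refractory states agree. By (2), $0\le p^+-p^-\le\gamma^++\gamma^-$ at these times. Hence $\mathbb P(\zeta\in B)\le2L$.

For $t\in J$ with $t\le\zeta$, we have $H^+-H^-\ge\delta$. We claim that $\gamma^++\gamma^-\ge\delta p^+/2$. If $p^+>0$, one of three cases applies:

- If $H^+\ge\delta/2$, then $q^+\ge\delta/2$.
- If $H^-\le-\delta/2$ and $p^->0$, then $\ell^-\ge\delta/2$.
- If $p^-=0$, then $\gamma^++\gamma^-\ge p^+$.

Each copy therefore fires at most $4L/\delta$ times on average in $J$ up to $\zeta$. Adding the contribution of $\zeta\in B$ gives

$$\mathbb E\min(n,1/\delta)\le6L/\delta. \tag{17}$$

**Step 2: further spikes require high activity.** Sum over $t\in J$ the identity

$$X(t)=\mathcal A_sX(t-s)+\sum_{d<s}\mathcal A_d(X-p)(t-d)+\sum_{d<s}\mathcal A_d(p-Y)(t-d).$$

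The first resulting term has mean at most $n^*$ and variance at most $2TK^{-s}n^*\le n^*$. The second is a sum of orthogonal centered variables, with variance at most $n^*\sum_dK^{-d}\le2n^*$. The third has expected absolute value at most $sL$.

Thus $n\le n^*+Z+Z'$, where $\mathbb EZ=0$, $\mathbb EZ^2\le6n^*$ and $\mathbb E|Z'|\le sL$. Using $(y-1/\delta)_+\le\delta y^2/4$ and $(n^*)^2\le4T\sum_Br^2$, we obtain

$$\mathbb E(n-1/\delta)_+\le sL+\delta T\sum_Br^2+\tfrac32\delta n^*. \tag{18}$$

**Step 3: high activity is costly.** Add (17) and (18), and sum over $k$. The intervals $J$ tile the times after $T$, and each time lies in at most two intervals $B$. So

$$\langle r\rangle\le(12/\delta+2s)\langle\gamma\rangle+2\delta T\langle r^2\rangle+3\delta\langle r\rangle.$$

Lemma 2 gives $\langle r^2\rangle\le\langle r\rangle/(2T)+2(s+1)\langle\gamma\rangle$. Since $\langle\gamma\rangle=2\varepsilon\langle r\rangle$,

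$$1-4\delta\le2\varepsilon\big[12/\delta+2s+4\delta T(s+1)\big]\le C\varepsilon/\delta,$$

where the last inequality uses the choice of $T$. ∎

### D. A mechanism that attains the drift limit

Take $\Gamma=1$ and $\delta=v^{1/3}$. Let the threshold rise only after spikes that occur without synaptic current, and mute the synapses of a neuron for two steps after each presynaptic spike:

$$\begin{aligned}\theta_i(t+1)&=\theta_i(t)-2v+\delta X_i(t)\mathbf 1\{S_i(t)=0\},\\ w_{ij}(t)&=(1-\delta)\mathbf 1\{Y_i(t-1)=Y_i(t-2)=0\}.\end{aligned} \tag{19}$$

Suppose that $0\le I_i(1)\le I_{\max}$. Draw the $\theta_i(1)$ uniformly from $[I_{\max},I_{\max}+\delta]$, independently of everything else.

**Theorem 4.** *Let $K\ge2$ and let $v$ be small. For all such inputs that drift at speed $v$ and are i.i.d. across neurons, mechanism (19) has, in the thermodynamic limit,*

$$\chi=1/\varepsilon\ge c\,v^{-1/3}(\ln v^{-1})^{-8},$$

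*where $c$ depends only on $K$.*

*Proof.* Put $s=\lceil\ln^2v\rceil$ and $h=s^2\sqrt v<\delta$. Apart from its downward jumps of size $\delta$, the field $H$ rises by between $v$ and $3v$ per step. Each jump comes from a seed and requires $H>0$. After a bounded transient, therefore, $H\ge-\delta$ at all times.

Among any four consecutive steps, two consecutive ones have $S=0$. Either the neuron fires at the first of these, or it is non-refractory at the second. So if $H\ge40\sqrt v$, a jump occurs within four steps with probability at least $40\sqrt v$. In that case $e^{H/\sqrt v}$ is multiplied in mean, over the four steps, by at most $e^{12\sqrt v}(1-20\sqrt v)\le e^{-8\sqrt v}$.

As in Lemma 1, $\mathbb Ee^{H/\sqrt v}\le C/\sqrt v$, so $H>h$ is rare. The jumps must also compensate the rise of $H$, which gives

$$\langle q\rangle\ge v/\delta=\delta^2. \tag{20}$$

At every time, $H$ is uniformly distributed modulo $\delta$. Hence $\mathbb P(0<H\le h)\le h/\delta$ and $\bar q\le2h^2/\delta=2s^4\delta^2$. From $r(t)\le(1-\delta)r(t-1)+\bar q(t)$ we obtain $r\le2s^4\delta$.

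Finally, (19) gives $Y-S\le\delta Y+KY(t)[Y(t-1)+Y(t-2)]$. By (3) and Lemma 3, after the transient,

$$\bar\ell(t)\le C\delta\,r(t-1)+C\,[r(t-4s)+5sh]^2.$$

Averaging yields $\langle q\rangle=\langle\ell\rangle\le Cs^4\delta\langle X\rangle+Cs^6\delta^3$. By (20), the last term is at most $\langle q\rangle/2$ for small $v$. Thus $\varepsilon\le Cs^4\delta$. ∎

## IV. Discussion

The mean-field condition $ab\to\infty$ is not sufficient for criticality on a sparse network. By Theorem 1, the increment $b$ must vanish as well. This agrees with the direction of the simulations in Ref. [5], where scaling improves as $b$ falls at nearly constant $ab$. Equation (11) likewise shows that avalanches of a given mean size must overlap as $N$ grows at fixed $a$. Our constants and logarithmic powers are not optimized, so these comparisons are qualitative.

Theorems 3 and 4 address the time-varying inputs left open in Ref. [5]. A neuron that sees only spikes learns the position of its threshold from seeds and failed transmissions, and both move the network away from criticality. Firing faster dilutes this cost but adds refractory losses. Up to logarithms, a tenfold gain in mean avalanche size requires inputs that drift a thousand times more slowly.

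The results concern $\mu=0$, fixed $K$ and the mean size of causal avalanches. They do not determine the shape of the size distribution. Theorem 1 covers the dynamical gains of Ref. [5], whereas Theorem 2 keeps the gain fixed. If couplings exceed their critical value, the lower bounds apply to $\varepsilon$, which includes the excess, and need not limit $\chi$ alone. Finally, Theorem 3 does not cover neurons that measure their subthreshold voltage. Such a measurement is one possible way to beat the cube-root limit.

## References

[1] P. Bak, C. Tang and K. Wiesenfeld, Phys. Rev. Lett. **59**, 381 (1987).

[2] J. M. Beggs and D. Plenz, J. Neurosci. **23**, 11167 (2003).

[3] A. Levina, J. M. Herrmann and T. Geisel, Nat. Phys. **3**, 857 (2007).

[4] J. A. Bonachela, S. de Franciscis, J. J. Torres and M. A. Muñoz, J. Stat. Mech. P02015 (2010).

[5] G. Menesse, B. Marin, M. Girardi-Schappo and O. Kinouchi, *Homeostatic criticality in neuronal networks*, arXiv:2109.02718.

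[6] M. Girardi-Schappo, L. Brochini, A. A. Costa, T. T. A. Carvalho and O. Kinouchi, Phys. Rev. Research **2**, 012042 (2020).

[7] J. Zierenberg, J. Wilting and V. Priesemann, Phys. Rev. X **8**, 031018 (2018).

[8] *Optimal rate-variance coding due to firing threshold adaptation near criticality*, arXiv:2509.04106.

[9] I. Lestas, G. Vinnicombe and J. Paulsson, Nature **467**, 174 (2010).

[10] G. Lan, P. Sartori, S. Neumann, V. Sourjik and Y. Tu, Nat. Phys. **8**, 422 (2012).

[11] M. Miyazawa, Queueing Systems **15**, 1 (1994).

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009), Ch. 2.

[13] F. Y. Kalle Kossio, S. Goedeke, B. van den Akker, B. Ibarz and R.-M. Memmesheimer, Phys. Rev. Lett. **121**, 058301 (2018).

[14] W. Hoeffding, J. Amer. Statist. Assoc. **58**, 13 (1963).
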